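# The Price of Adaptive Displays for Inference on the Optimal Assortment in Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Chen, Fang and Lu (2023) test properties of the optimal assortment under the multinomial logit (MNL) model by comparing estimated revenue gaps with their standard errors. Their theory takes the historical assortments to be chosen without reference to earlier purchases. We determine how far it can be extended when the assortments respond to sales. With $n$ products and displays of size at most $s$, the smallest testable gap is in the worst case of exact order $\min\{\sqrt{s\Gamma},(ns)^{1/4}\}$ standard errors. Here $\Gamma$, which is at least a large constant, bounds the factor by which a relevant product's exposure can vary between runs. The lower bound holds against every test. It uses a deterministic policy that the analyst knows, and every history of that policy meets the sample size and connectivity conditions of Shen et al. With unrestricted displays the loss is of order $\sqrt n$, even when exposures are fixed up to a constant factor. We give matching finite-sample procedures, and we show that adaptive revenue-ordered displays lose at most the square root of a logarithm.

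## 1 Introduction

A retailer who fits a choice model to sales records wants to know which assortment decisions those records support. Under the MNL model, product $k$ belongs to the smallest optimal assortment exactly when a marginal revenue gap $\Delta_k$ is negative. Shen et al. (2023) give an asymptotically normal estimator of this gap, with a standard error computed from the Fisher information of the displayed assortments. A gap of a few standard errors can then be detected.

Their motivating data come from recommendation modules and search pages. Such systems usually revise their displays in response to sales, whereas the theory treats the choices as independent given all the displays. Adaptivity changes neither the likelihood function nor the formula for the standard error. One might therefore expect a martingale argument, or better debiasing, to give the same guarantee for adaptive records.

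We show that no method can do so. The standard error gives full credit to indirect comparisons, in which a product is compared with a second product and the second with the no-purchase option. A policy that chooses the intermediate products from the data can make these comparisons worthless while leaving their Fisher information intact.

### 1.1 Major Contributions

We measure the loss by the number of standard errors that a gap must exceed, in the worst case, before its sign can be tested.

| Displays | Standard errors needed |
|---|---|
| Fixed in advance (Shen et al., asymptotically) | $O(1)$ |
| Adaptive, revenue-ordered, condition number at most $\bar\kappa$ | $O(\sqrt{\log 2\bar\kappa})$ |
| Adaptive, size at most $s$, exposures fixed up to a large constant | $\Theta(\sqrt s)$ |
| Adaptive, size at most $s$ | $\Theta((ns)^{1/4})$ |
| Adaptive, unrestricted | $\Theta(\sqrt n)$ |

First, we prove the lower bounds (Theorem 1). The policy withdraws two products when their sales are tied, and later shows one of them alone. The ties make the likelihood exactly symmetric between two markets with different optimal assortments.

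Second, we match the lower bounds up to constants (Theorem 2). The procedures compare each product only with the no-purchase option. Thus comparisons among products cannot improve the worst-case rate.

Third, we show that revenue-ordered histories, the leading example of Shen et al., avoid the polynomial loss although their displays can be large (Theorem 3).

### 1.2 Literature Review

The closest lower bounds concern adaptive linear regression. Khamaru et al. (2021) show that, with $d$ covariates and $L$ observations, the squared error of one coordinate can exceed its nominal variance by a factor of order $d\log L$. See also Lin et al. (2023) and Lattimore (2023). The idea of steering a design by past noise comes from this work. Those constructions choose real covariate vectors and do not transfer to assortments. Here the policy chooses a subset, and every display compares each of its products with the no-purchase option. Our upper bound shows that the answer is different when $s=o(n)$.

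Confidence ellipsoids remain valid under adaptivity, but their radius grows at least as the square root of the dimension (Abbasi-Yadkori et al. 2011; Perivier and Goyal 2022). The dimension-free MNL bound of Lee and Oh (2026) assumes a fixed design. Normal limits can be recovered under stability or propensity conditions (Lai and Wei 1982; Hadad et al. 2021). Zuo and Qin (2025) design assortment policies with inference in mind, whereas we take the policy as given.

Our upper bounds use the geometric epoch counts of Agrawal et al. (2019), extracted product by product as in rank breaking (Han et al. 2025). Clipped updates are classical in robust stochastic approximation (Martin and Masreliez 1975). Hiding about $\sqrt G$ biased signs among $G$ fair ones is a standard device in minimax testing.

**Paper Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The Supplementary Materials contain all proofs.

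**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Total variation distance is TV. The positive constants $c,C$, and those hidden in $\asymp$, depend only on the score bound $B$ and the stated error probabilities.

## 2 Problem Setup

### 2.1 Multinomial Logit Choice Model with Adaptive Displays

The preference scores form an unknown vector $u\in\mathcal U=[1/B,B]^n$, where $B\ge2$ is fixed. The no-purchase option has $u_0=1$. Customer $t\in[L]$ sees a nonempty set $S_t\subseteq[n]$ and, given the past, chooses $X_t=i\in S_t\cup\{0\}$ with probability
$$p_{ti}=\frac{u_i}{1+\sum_{j\in S_t}u_j}.$$
We put $p_{ti}=0$ for other $i$. A *policy* chooses $S_t$ from the earlier displays and choices, possibly with independent randomization. It has no other access to $u$. A *history* is a sequence $(S_t,X_t)_{t\le L}$ of positive probability. The set of histories does not depend on $u$.

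Each history defines a quadratic form on $\mathbb R^{n+1}$,
$$Q(x)=\sum_{t=1}^L\frac1{(|S_t|+1)^2}\sum_{i<j,\ i,j\in S_t\cup\{0\}}(x_i-x_j)^2 .$$
Let $\Lambda$ be its second smallest eigenvalue and $\kappa\Lambda$ its largest. In the notation of Shen et al., $\Lambda=\underline\lambda L$ and $\kappa=\kappa_{\mathcal E}$. Their test is valid for fixed displays when $r_1/r_n\lesssim\sqrt n$ for the revenues $r_i$ below, and
$$\kappa^7n^3\log^3n/\Lambda\to0. \tag{1}$$
Our upper bounds need less.

**Assumption 1.** Every history has $\Lambda\ge C_0n^2$, where $C_0$ is a sufficiently large constant.

### 2.2 Inference on the Optimal Offer Set

The revenues $r_1\ge\dots\ge r_n>0$ are known. Fix a product $k$ with $r_k<r_1$, and put
$$a_i=(r_i-r_k)_+,\qquad \Delta=\Delta_k=\sum_{i=1}^na_iu_i-r_k .$$
The smallest optimal assortment is $\mathcal S^*=\{j:\Delta_j<0\}=[K^*]$ (Talluri and van Ryzin 2004). Membership of $k$ is therefore decided by the sign of $\Delta$. Examples 1, 2, 3 and 6 in Section 2.2 of Shen et al. each reduce to one such sign.

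With $p_t=(p_{ti})_{i\in[n]}$, the Fisher information for $(\log u_i)_{i\in[n]}$ and the standard error of $\Delta$ are given by
$$H=\sum_t\big(\operatorname{diag}(p_t)-p_tp_t^\top\big),\qquad \sigma^2=v^\top H^{-1}v,\qquad v_i=a_iu_i .$$
Shen et al. rescale $\Delta$ by centering the log scores. After that factor is removed, their standard error differs from $\sigma$ by $O(|\Delta|/\sqrt\Lambda)$, which is negligible at the gaps we study. Let $\bar\sigma$ be the maximum of $\sigma$ over all histories and all $u\in\mathcal U$.

The *exposure* of product $i$ is
$$e_i=\sum_{t:\,i\in S_t}\frac1{|S_t|+1}.$$
Up to a constant factor, this is the sum of its purchase probabilities. A policy has *exposure ratio* at most $\Gamma\in[1,\infty]$ if, for each $i$ with $a_i>0$, the values of $e_i$ on any two histories differ by a factor of at most $\Gamma$. The choice $\Gamma=\infty$ imposes no restriction.

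**Definition 1.** Fix $\alpha\in(0,1/2)$. The *testing radius* of an instance is the infimum of those $x$ for which some test of
$$\mathrm H_0:\Delta\ge0\qquad\text{versus}\qquad \mathrm H_1:\Delta\le-x\bar\sigma$$
has both error probabilities at most $\alpha$, uniformly over $\mathcal U$. The test may depend on the policy. We write $\operatorname{Price}(n,s,\Gamma)$ for the supremum of this radius over $L$, the revenues, $k$, and all policies that satisfy Assumption 1, have $|S_t|\le s$, and have exposure ratio at most $\Gamma$.

## 3 Main Results

Throughout, let
$$\rho=\min\{\sqrt{s\Gamma},\ (ns)^{1/4}\}.$$

### 3.1 A Lower Bound for All Tests

**Theorem 1 (Lower Bound).** For every $\varepsilon\in(0,1)$ there are constants $c,C,\Gamma_0$ with the following property. Let $n\ge5$, $s\in[n]$, $\Gamma\ge\Gamma_0$, and let $m$ be any positive integer. There exist revenues with $r_1/r_n\le2$, a product $k$, and a deterministic policy with $L\le Cn^3m$ such that:

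1. The exposure ratio is at most $\Gamma$. Every history has $|S_t|\le s$, $\Lambda\ge m/32$ and $\kappa\le Cn^3$.
2. There are two priors on $\mathcal U$ under which the laws of the history are within TV distance $\varepsilon$. Under the first, $\Delta\ge c\rho\bar\sigma$ and $\mathcal S^*=[k-1]$. Under the second, $\Delta\le-c\rho\bar\sigma$ and $\mathcal S^*=[n]$.

Consequently, the two worst-case error probabilities of any test between these alternatives sum to at least $1-\varepsilon$.

**Remark 1.** Take $m=n^{25}$, so that every history satisfies (1). Had its displays been fixed in advance, Theorem 3 of Shen et al. would give a normal estimator of $\Delta$ with standard error $\sigma$. Under the policy, every estimator errs by at least $c\rho\sigma$ with probability at least $(1-\varepsilon)/2$ at some $u$. The theorem concerns this standard error, which sets the width of their confidence interval. It does not contradict the coarser sufficient signal level $\sqrt{\log n/\Lambda}$ in their Theorem 5.

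We outline the argument here and give the proof in Section EC.1.

*Proof Sketch.* **Step 1.** Form a group of about $s$ products, arranged in pairs. One member of each pair has score $1$ and the other has score $e^{h\delta}$, where $h=\pm1$ is common to the group and $\delta\asymp m^{-1/2}$. Show the group until each pair has about $m$ sales, and withdraw pairs when their sales are tied.

**Step 2.** Let the score of a separate product record which member of a pair has score $1$. After a tie, the policy can read this record without learning anything about $h$. It then shows that member alone, which is also uninformative. These last displays nevertheless reduce the nominal standard error by a factor of order $\sqrt s$.

**Step 3.** Among $G$ groups, treat about $\sqrt G$ in this way and measure the rest accurately. The treated groups can share a sign without being detected. This gives a further factor $G^{1/4}$, and we can take $G\asymp\min\{\Gamma^2,n/s\}$. ∎

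### 3.2 A Matching Procedure

Call customer $t$ an *$i$-trial* if $i\in S_t$ and $X_t\in\{0,i\}$. Let $Z_i$ count the $i$-trials that end in no purchase. These split the $i$-trials into epochs. Let $W_{i1},\dots,W_{iZ_i}$ be the numbers of purchases in the completed epochs.

**Algorithm 1 (Clipped epoch means).** The input is $\tau>0$. For each $i$ with $a_i>0$:

1. Put $\beta=\tau a_i$ and $N_l=2^l\lceil\sqrt n\,\beta\rceil$ for $l\ge0$. If $Z_i<N_0$, stop and report the interval $\mathbb R$ and the estimate $0$.
2. Split $W_{i1},W_{i2},\dots$ into consecutive blocks of lengths $N_0,N_1,\dots$, with means $\bar W_0,\bar W_1,\dots$.
3. Set $x_0=\bar W_0$ and
$$x_l=\operatorname{median}\{x_{l-1}-\beta/N_l,\ \bar W_l,\ x_{l-1}+\beta/N_l\}. \tag{2}$$
Let $\hat u_i$ be the value of $x_l$ at the last fully observed block.

With sums over these $i$, put $\hat\Delta=\sum a_i\hat u_i-r_k$ and $V=\sum a_i^2/Z_i$. Report
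$$\hat\Delta\pm\Big(\frac{C_1\sqrt{ns/\alpha}}{\tau}+4\tau V\Big). \tag{3}$$

Clipping limits how far unobserved epochs could move the estimate, so the policy gains little by choosing when to stop showing a product.

**Theorem 2 (Upper Bound).** Suppose that $|S_t|\le s$ always.

1. There is a constant $C_1=C_1(B)$ such that, for every policy, every $\tau>0$, every $\alpha$ and every $u\in\mathcal U$, the reported interval contains $\Delta$ with probability at least $1-\alpha$.
2. If Assumption 1 holds and the exposure ratio is at most $\Gamma$, some estimator satisfies $\sup_u\mathbb P(|\hat\Delta-\Delta|>C\rho\bar\sigma)\le\alpha$. When $\rho=(ns)^{1/4}$, Algorithm 1 with $\tau=\rho/\bar\sigma$ does so.

The proof is in Section EC.2. Rejecting when $\hat\Delta<-C\rho\bar\sigma$, and applying Theorem 1 with $\varepsilon<1-2\alpha$, gives the exact order.

**Corollary 1.** For $n\ge5$, $s\in[n]$ and $\Gamma\ge\Gamma_0$,
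$$\operatorname{Price}(n,s,\Gamma)\asymp\min\{\sqrt{s\Gamma},\ (ns)^{1/4}\}.$$

**Remark 2.** Let $I_j$ be the interval for $\Delta_j$, and put $I_{n+1}=\mathbb R$. The set of $j$ for which $I_j$ meets $(-\infty,0)$ and $I_{j+1}$ meets $[0,\infty)$ contains $K^*$ with probability at least $1-2\alpha$. As in Shen et al., this yields a valid test of any property of $\mathcal S^*$.

### 3.3 Revenue-Ordered Historical Assortments

A policy that always shows the optimal assortment for its current estimate of $u$ uses only sets of the form $[l]$. The next result covers all such policies.

**Theorem 3 (Revenue-Ordered Displays).** Suppose that every display has the form $[l]$, Assumption 1 holds, and $\kappa\le\bar\kappa$ on every history. Then some estimator satisfies
$$\sup_{u\in\mathcal U}\mathbb P\big(|\hat\Delta-\Delta|>C\bar\sigma\sqrt{\log2\bar\kappa}\big)\le\alpha .$$

The proof is in Section EC.3. In the setting of Lemma 1 of Shen et al., where $\bar\kappa=O(1)$, adaptivity costs only a constant.

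## 4 Conclusion

Inference on the optimal assortment at the scale of the Fisher standard error does not extend to general adaptive displays. The worst-case loss is of order $\sqrt s$ when exposures are nearly fixed, and it rises to $(ns)^{1/4}$ when they are free. For revenue-ordered displays it is at most of order $\sqrt{\log 2\bar\kappa}$.

The policy in Theorem 1 is built for the lower bound, and a particular deployed policy may lose much less. The theorem shows that establishing this requires information about the policy beyond the connectivity of its histories. We have not shown that the logarithm in Theorem 3 is necessary.

---

# Supplementary Materials

Put $z_i=\sum_{t:\,i\in S_t}p_{t0}$. The following two lemmas are used throughout. All lemmas are proved in Section EC.4.

**Lemma EC.1.** For every $u\in\mathcal U$ and every history with $\Lambda>0$:

- (a) $e_i/B\le z_i\le Be_i$ and $\Lambda/2\le e_i\le2\kappa\Lambda$.
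- (b) $\sigma^2\ge B^{-2}\sum_ia_i^2/e_i$.
- (c) $x^\top Hx\ge B^{-4}Q(0,x)$ for all $x\in\mathbb R^n$.

**Lemma EC.2.** Let $Z$ be a sum of $L$ adapted indicators, and let $z$ be the sum of their conditional means given the past. Then $\mathbb P(Z<z/2,\ z\ge y)\le e^{-y/8}$ for every $y>0$.

## EC.1 Proof of Theorem 1

Let $T$ be a large even integer, to be chosen in terms of $\varepsilon$. Until then, constants do not depend on $T$. Set $\Gamma_0=6T^2$ and
$$w=\lfloor s/8\rfloor,\qquad G=\min\Big\{\Big\lfloor\frac{n-1}{3w+2}\Big\rfloor,\Big\lfloor\frac{\Gamma^2}{\Gamma_0^2}\Big\rfloor\Big\},\qquad A=T^{1/8},\qquad \gamma=\min\{1,A/\sqrt G\},$$
$$\delta=\frac1{T^2\sqrt m},\qquad \eta=\frac1{T\sqrt{nm}},\qquad M=T^3n^2m,\qquad m'=\lceil\sqrt G\rceil m .$$
Then $G\ge1$, $2w+1\le s$ and $\gamma G\ge\sqrt G$.

### Step I: Products and priors

There are $G$ groups. Each has $2w+1$ *targets*: one *probe* and ordered pairs numbered $1,\dots,w$. Pair $0$ of the group consists of the probe (first) and the no-purchase option (second). Each group also has one *key* product for each pair $j\ge1$, and one group key. The remaining products have score $1$. There is at least one, which we label $n$.

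Label the targets $1,\dots,k-1$. They have revenue $1+a$, and all other products have revenue $1$, where
$$a=\frac1{G\{w+(w+1)\cosh\delta\}}\le1 .$$

For $h\in\{+1,-1\}$, define a prior $\mu_h$ independently across groups $g$ as follows.

- The group is *special* with probability $\gamma$. Its sign $h_g$ equals $h$ if it is special, and is uniform on $\{\pm1\}$ otherwise.
- The signs $b_1,\dots,b_w$ are uniform and independent of everything else, and $b_0=1$.
- The scores of pair $j$ are $(e^{h_g\delta},1)$ if $b_j=1$, and $(1,e^{h_g\delta})$ if $b_j=-1$.
- The key of pair $j$ has score $e^{b_j\eta}$. The group key has score $e^\eta$ if the group is special and $e^{-\eta}$ otherwise.

All scores lie in $[1/2,2]$. The target scores in group $g$ sum to $w+(w+1)e^{h_g\delta}$, so
$$\Delta=a(w+1)\sinh\delta\,\sum_gh_g. \tag{EC.1}$$
Under $\mu_h$, the variable $h\sum_gh_g$ has mean $\gamma G$ and variance $G(1-\gamma^2)$. Chebyshev's inequality gives
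$$\mu_h\Big(h\sum_gh_g<\frac{\gamma G}2\Big)\le\frac4{A^2},\qquad \mu_h(\text{more than }2\gamma G\text{ special groups})\le\frac1{A^2}. \tag{EC.2}$$
Indeed, both events are null if $\gamma=1$, and otherwise $\gamma^2G=A^2$.

### Step II: The policy

To *read* a key means to show it alone to $M$ customers and infer its sign by majority, with ties broken in a fixed way.

The policy opens by showing each non-target product alone to $m$ customers, and it ignores these outcomes. It then handles the groups one at a time. Within a group, let $Y_j$ be the number of choices of the first member of pair $j$ minus the number of choices of the second. These counts cover only that group's phases 1–3.

1. Show all $2w+1$ targets to $(w+1)m$ customers.
2. Repeat the following. Withdraw each remaining pair $j\ge1$ that has $Y_j=0$. Stop if at least $w/2$ pairs have been withdrawn, or if this phase has served $T(w+1)m$ customers. Otherwise show the probe and the remaining pairs to one customer.
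3. Show the probe alone until $Y_0=0$, using at most $T^2m$ customers. Call the group *level* if now $Y_0=0$ and at least $w/2$ pairs were withdrawn.
4. If the group is level, read its group key. If the reading is "special" and fewer than $\lfloor2\gamma G\rfloor$ groups have been anchored, *anchor* the group. This means reading the keys of the withdrawn pairs, and showing alone to $m$ customers the member of each such pair whose score is read as $1$. In every other case, *audit* the group by showing each target alone to $m'$ customers.

These steps use at most $L=6nM$ customers. Any remaining customers see $\{n\}$.

Every display has at most $s$ products. Each target receives exposure $m/2$ in phase 1. It receives at most $Tm$, $T^2m/2$ and $m'/2$ in the other three phases. The exposure ratio is thus at most $1+2T+T^2+\lceil\sqrt G\rceil\le6T^2\sqrt G\le\Gamma$.

### Step III: Every history has a small standard error

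Let $x_0=0$. Showing product $i$ alone to $N$ customers contributes $Nx_i^2/4$ to $Q(x)$.

Consider an anchored group. Let $P$ consist of its targets and $0$, and let $\bar x$ be the mean of $x$ on $P$. Phase 1 contributes $\frac m2\sum_{P}(x_i-\bar x)^2$. Let $D$ consist of $0$ and the targets shown alone in phase 4. Since $|D|\ge w/2+1\ge|P|/4$,
$$|P|\bar x^2\le4|D|\bar x^2\le8\sum_Dx_i^2+8\sum_P(x_i-\bar x)^2 .$$
Hence $\sum_Px_i^2\le9\sum_P(x_i-\bar x)^2+8\sum_Dx_i^2$, and the group contributes at least $\frac m{32}\sum_Px_i^2$. This holds whether or not the keys were read correctly.

It follows that on every history
$$Q(x)\ge\frac1{32}\sum_{i=1}^nm_ix_i^2\qquad\text{whenever }x_0=0,$$
where $m_i=m'$ for audited targets and $m_i=m$ otherwise. The Courant–Fischer theorem gives $\Lambda\ge m/32$. Each customer adds a form of norm at most $1$, so $\kappa\le32L/m=192T^3n^3$. This proves part 1.

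At most $2\gamma G$ groups are anchored. Lemma EC.1(c) therefore gives
$$\bar\sigma^2\le Ca^2(2w+1)\Big(\frac{2\gamma G}m+\frac G{m'}\Big)\le\frac{Ca^2(w+1)\gamma G}{m}.$$
On the event $h\sum_gh_g\ge\gamma G/2$, equation (EC.1) now yields
$$h\Delta/\bar\sigma\ \ge\ c\,\delta\sqrt{m(w+1)\gamma G}\ \ge\ cT^{-2}\sqrt{s\sqrt G}\ \ge\ cT^{-3}\rho. \tag{EC.3}$$
The last inequality uses $G\ge c\min\{n/s,\Gamma^2/\Gamma_0^2\}$.

### Step IV: The two priors are nearly indistinguishable

All pairs in group $g$, including pair $0$, have the same total score $1+e^{h_g\delta}$. In phases 1–3, each customer therefore picks a displayed pair uniformly. Within pair $j$, she picks the first member with probability $e^{h_gb_j\delta/2}/(2\cosh(\delta/2))$. A transcript $y$ of these phases has probability
$$\mathbb P(y\mid h_g,b)=\omega(y)\exp\Big(\frac{\delta h_g}2\sum_{j=0}^wb_jY_j\Big), \tag{EC.4}$$
where the $Y_j$ are the final differences and $\omega(y)$ does not depend on $(h_g,b)$.

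**Lemma EC.3.** For every $(h_g,b)$, the group fails to be level with probability at most $CT^{-1/2}$.

We give the analyst a *record* of each group. It states which of the following cases occurred and contains the listed variables.

**(a) Level and special.** The record contains $y$ and $(b_j)_{j\in J}$, where $J$ is the set of withdrawn pairs. Here $Y_0=0$ and $Y_j=0$ for $j\in J$. Averaging (EC.4) over the other signs gives the probability
$$\gamma\,2^{-|J|}\,\omega(y)\prod_{j\in[w]\setminus J}\cosh(\delta Y_j/2),$$
which does not depend on $h$.

**(b) Level and not special.** The record contains $(y,h_g,b)$. Its probability is $\frac{1-\gamma}2\,2^{-w}\,\mathbb P(y\mid h_g,b)$, which does not depend on $h$.

**(c) Not level.** The record contains $(y,h_g,b)$. Its probability is $\frac{1+\gamma hh_g}2\,2^{-w}\,\mathbb P(y\mid h_g,b)$.

Let $P_+$ and $P_-$ be the two laws of one record. Only case (c) separates them, so Lemma EC.3 gives
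$$\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le CT^{-1/2}\big(\sqrt{1+\gamma}-\sqrt{1-\gamma}\big)^2\le C\gamma^2T^{-1/2}.$$
This squared Hellinger distance is subadditive over independent groups, and its square root bounds TV. The joint laws of the $G$ records are therefore within TV distance
$$C\sqrt{G\gamma^2T^{-1/2}}\le CT^{-1/8}. \tag{EC.5}$$

To pass from records to histories, modify the experiment in three ways.

- In the opening displays, let every key behave as if its score were $1$. By Pinsker's inequality, this changes the law by at most $C\eta\sqrt{nm}=C/T$.
- Let phase 4 still show the keys, but act on their true values. By Chebyshev's inequality and a union bound, some reading is wrong with probability at most $Cn/(M\eta^2)=C/T$.
- Remove the limit on the number of anchored groups. By (EC.2), this matters with probability at most $A^{-2}$.

The modified history can be simulated from the records without knowing $h$. The records contain phases 1–3 and determine every branch of phase 4. They give the value of every key that is read and the score of every audited target. All other displays show a single product of score $1$.

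The laws of the actual history under $\mu_+$ and $\mu_-$ are thus within TV distance $CT^{-1/8}$. Now condition $\mu_h$ on $h\sum_gh_g\ge\gamma G/2$. By (EC.2), this adds at most $8A^{-2}$ to the distance. Choose $T$ so that the total is at most $\varepsilon$.

The required gaps follow from (EC.3). Finally, $\Delta_j=-r_j<0$ for $j<k$ and $\Delta_j=\Delta$ for $j\ge k$. This identifies $\mathcal S^*$ under both priors. ∎

## EC.2 Proof of Theorem 2

For the analysis, continue the history forever with fictitious customers who see $\{1\},\dots,\{n\}$ in rotation. Each product then has infinitely many trials and epochs.

**Lemma EC.4.** For each $i$, the variables $W_{i1},W_{i2},\dots$ are i.i.d. geometric with mean $u_i$. If each $f_i$ is a square-integrable function of the sequence of $i$-trial outcomes, then
$$\operatorname{Var}\Big(\sum_if_i\Big)\le s\sum_i\operatorname{Var}(f_i).$$

**Lemma EC.5.** Run (2) on an infinite i.i.d. geometric sequence with mean $u\in[1/B,B]$, using any $\beta>0$ and block lengths $N_l=2^lN_0$. Then $x_\infty=\lim x_l$ exists, and
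$$|x_\infty-x_l|\le\frac\beta{N_l},\qquad \mathbb E(x_\infty-u)^2\le\frac C{\beta^2},\qquad|\mathbb Ex_\infty-u|\le\frac C{N_0},$$
where $C$ depends only on $B$.

Sums below run over $i$ with $a_i>0$.

**Part 1.** Let $x_{i,\infty}$ be the limit for product $i$, and put $R=\sum a_i(x_{i,\infty}-u_i)$. Since $\beta=\tau a_i$ and $N_0\ge\sqrt n\,\tau a_i$, the two lemmas give
$$|\mathbb ER|\le C\sqrt n/\tau,\qquad \operatorname{Var}(R)\le Cns/\tau^2 .$$
Hence $|R|\le C_1\sqrt{ns/\alpha}/\tau$ with probability at least $1-\alpha$.

Suppose that the algorithm does not report $\mathbb R$. If $l$ is the last fully observed block of product $i$, then $Z_i<N_0+\dots+N_{l+1}<4N_l$. Thus $|\hat u_i-x_{i,\infty}|\le4\tau a_i/Z_i$, and
$$|\hat\Delta-\Delta|\le|R|+4\tau V.$$
This proves coverage.

**Part 2.** By Lemmas EC.1(a) and EC.2, the event
$$\mathcal G=\{Z_i\ge e_i/(2B)\text{ for all }i\}$$
fails with probability at most $n\exp(-C_0n^2/(16B))\le\alpha/2$.

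First take $\tau=(ns)^{1/4}/\bar\sigma$. On $\mathcal G$, Lemma EC.1(b) gives $V\le C\bar\sigma^2$. In particular $a_i\le C\bar\sigma\sqrt{Z_i}$. Since $s\le n$ and $Z_i\ge C_0n^2/(4B)$,
$$\sqrt n\,\tau a_i\le Cn\sqrt{Z_i}\le Z_i .$$
So every first block is observed. Part 1 at level $\alpha/2$ now gives an error of at most $C(ns)^{1/4}\bar\sigma$ with probability at least $1-\alpha$.

For the other bound, let $\underline e_i$ be the least exposure of $i$ over all histories, and put $q_i=\lceil\underline e_i/(2B)\rceil$. Estimate $u_i$ by the mean of $W_{i1},\dots,W_{iq_i}$. These epochs are observed on $\mathcal G$; report $0$ if any is missing. On the extended history, the resulting estimator of $\Delta$ is unbiased. By Lemmas EC.4 and EC.1(b), its variance is at most
$$Cs\sum a_i^2/\underline e_i\le Cs\Gamma\bar\sigma^2 .$$
Chebyshev's inequality gives the bound $C\sqrt{s\Gamma}\,\bar\sigma$. Use whichever estimator has the smaller bound. ∎

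## EC.3 Proof of Theorem 3

Put $U_j=1+u_1+\dots+u_j$, with $U_0=1$. Also put $y_j=u_j/U_{j-1}$ and $d_l=r_l-r_{l+1}$. Then
$$U_l=\prod_{j\le l}(1+y_j),\qquad \Delta=\sum_{l=1}^{k-1}d_lU_l-r_1,\qquad U_j\asymp j,\qquad y_j\asymp1/j .$$

### Step I: Independent sequences

Give each product $j$ its own independent sequence of Bernoulli$(u_j/U_j)$ variables. A customer who sees $[l]$ inspects $j=l,l-1,\dots,1$ in order. At each product she uses the next unused variable, and she buys at the first success. She buys $j$ with probability $u_j/U_l$, so this construction realizes the model under any revenue-ordered policy. The history reveals all variables that have been used.

The number of failures observed for product $j$ is $Z_j'=\#\{t:j\in S_t,\ X_t<j\}$. Its conditional means sum to $U_{j-1}z_j\ge je_j/B^2$. By Lemma EC.2 and Assumption 1, with probability at least $1-\alpha/2$,
$$Z_j'\ge je_j/(2B^2)\qquad\text{for all }j. \tag{EC.6}$$

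### Step II: Deterministic lower bounds on exposure

The standard error is invariant under reparametrization, so we may use $\phi_j=\log(1+y_j)$. The likelihood of one customer factors over these coordinates, and the information is diagonal. An inspection of $j$ has information $1/y_j$. A customer who sees $[l]$ reaches $j\le l$ with probability $U_j/U_l$. The total information for $\phi_j$ is therefore $U_jz_j/y_j$.

Write $D_j=\partial\Delta/\partial\phi_j=\sum_{l=j}^{k-1}d_lU_l$. Then
$$\sigma^2=\sum_{j<k}\frac{D_j^2y_j}{U_jz_j}\asymp\sum_{j<k}\frac{\nu_j}{e_j},\qquad\text{where }\nu_j=\Big(\frac1j\sum_{l=j}^{k-1}l\,d_l\Big)^2 .$$
The displays are nested, so $e_1\ge\dots\ge e_n$. Hence $\sum_{l=j}^{k-1}\nu_l\le C\bar\sigma^2e_j$. For a small constant $c_0$, the deterministic numbers
$$x_j=c_0\bar\sigma^{-2}\sum_{l=j}^{k-1}\nu_l,\qquad x_k=0,$$
satisfy $x_j\le e_j$ on every history.

Let $e_*$ be the least value of $e_n$ over all histories, and put $m_j=\max\{e_*,x_j\}$. Then $1\le m_j\le e_j$ on every history. Applying Lemma EC.1(a) to a history that attains $e_*$ also gives $x_1\le4\bar\kappa e_*$.

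### Step III: The estimator

Let $q_j=\lceil jm_j/(2B^2)\rceil$. Let $\hat y_j$ be the number of successes before the $q_j$-th failure in sequence $j$, divided by $q_j$. Put
$$\hat U_l=\prod_{j\le l}(1+\hat y_j),\qquad \hat\Delta=\sum_{l<k}d_l\hat U_l-r_1 .$$
This is observed on the event (EC.6). We report $0$ when it is not observed.

The $\hat y_j$ are independent, with means $y_j$ and variances $y_j(1+y_j)/q_j$. Thus $\hat\Delta$ is unbiased, and
$$\epsilon_j:=\frac{\operatorname{Var}(\hat y_j)}{(1+y_j)^2}\le\frac C{j^2m_j}.$$
In particular $\sum_j\epsilon_j\le C$. For $l\le l'$ it follows that
$$\operatorname{Cov}(\hat U_l,\hat U_{l'})=U_lU_{l'}\Big(\prod_{j\le l}(1+\epsilon_j)-1\Big)\le CU_lU_{l'}\sum_{j\le l}\epsilon_j .$$
Since $d_l\ge0$ and $D_j^2\asymp j^2\nu_j$,
$$\operatorname{Var}(\hat\Delta)\le C\sum_{j<k}\epsilon_jD_j^2\le C\bar\sigma^2\sum_{j<k}\frac{x_j-x_{j+1}}{\max\{e_*,x_j\}}\le C\bar\sigma^2\int_0^{4\bar\kappa e_*}\frac{dx}{\max\{e_*,x\}} .$$
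The integral equals $1+\log4\bar\kappa$. Chebyshev's inequality completes the proof. ∎

## EC.4 Proof of Technical Lemmas

### EC.4.1 Proof of Lemma EC.1

The denominator of $p_{ti}$ lies between $(|S_t|+1)/B$ and $B(|S_t|+1)$, which gives the bounds on $z_i$. The $i$-th diagonal entry of $Q$ is $\sum_{t:\,i\in S_t}|S_t|/(|S_t|+1)^2$. It lies in $[e_i/2,e_i]$. It also lies in $[\Lambda n/(n+1),\kappa\Lambda]$, because the kernel of $Q$ consists of the constant vectors. This proves (a).

Since $H\preceq\operatorname{diag}(u_iz_i)$, we have $\sigma^2\ge\sum_i a_i^2u_i/z_i$, which gives (b).

For (c), set $x_0=0$ and write
$$x^\top Hx=\sum_t\ \sum_{i<j,\ i,j\in S_t\cup\{0\}}p_{ti}p_{tj}(x_i-x_j)^2.$$
Each probability in this sum is at least $1/(B^2(|S_t|+1))$. ∎

### EC.4.2 Proof of Lemma EC.2

An indicator $I$ with conditional mean $\mu$ satisfies $\mathbb E[e^{-I}\mid\text{past}]\le e^{-(1-1/e)\mu}$. Hence $\mathbb E\exp\{(1-1/e)z-Z\}\le1$. On the stated event the exponent is at least $(1/2-1/e)y\ge y/8$. Apply Markov's inequality. ∎

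### EC.4.3 Proof of Lemma EC.3

Each $Y_j$ follows its own random walk, which takes one step whenever pair $j$ is chosen. The steps are i.i.d. signs with mean at most $\delta$ in absolute value. We use two facts.

First, suppose that the expected number of steps up to a bounded stopping time is at most $\nu$. Subtracting the drift leaves a martingale of variance at most $\nu$, so
$$\mathbb E|Y_j|\le\sqrt\nu+\delta\nu. \tag{EC.7}$$

Second, a walk started at $x$ avoids zero for $N$ steps with probability at most
$$C\big(|x|/\sqrt N+\delta\sqrt N\big). \tag{EC.8}$$
The reflection principle gives the first term for a symmetric walk. By Pinsker's inequality, the second term bounds the TV distance to that walk.

In phase 1 each pair takes $m$ steps in expectation. Thus $\mathbb E|Y_j|\le2\sqrt m$ at its end.

Let $F$ be the event that phase 2 ends with fewer than $w/2$ withdrawals. It is empty if $w=0$. On $F$, the phase serves all $T(w+1)m$ customers. Each of them chooses a given remaining pair with probability at least $1/(w+1)$. For fixed $j$, we can therefore couple the choices with a Binomial$(T(w+1)m,\,1/(w+1))$ variable so that, if $F$ occurs and $j$ remains, pair $j$ takes at least that many steps.

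This binomial is below $Tm/2$ with probability at most $4/T$. Applying (EC.8) with $N=Tm/2$ gives
$$\mathbb P(F,\ j\text{ remains})\le CT^{-1/2}.$$
More than $w/2$ pairs remain on $F$. Summing over $j$ shows that $\mathbb P(F)\le CT^{-1/2}$.

During phase 2, each customer chooses pair $0$ with probability at most $2/(w+1)$. That pair thus takes at most $3Tm$ steps in expectation before phase 3. By (EC.7), $\mathbb E|Y_0|\le C\sqrt{Tm}$ at that time. By (EC.8) with $N=T^2m$, phase 3 fails to reach zero with probability at most $CT^{-1/2}$. ∎

### EC.4.4 Proof of Lemma EC.4

Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ customers. Given the past and the event that the current customer is an $i$-trial, she buys with probability $u_i/(1+u_i)$. Summing over the time of the next trial and using induction, we find that, given $\mathcal F_t$, all later $i$-trial outcomes are i.i.d. with this success probability. Taking $t=0$ gives the geometric law.

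It also follows that $\mathbb E[f_i\mid\mathcal F_t]$ is a fixed function of the $i$-trial outcomes seen by time $t$. Its increment $\xi_{ti}$ therefore vanishes unless $i\in S_t$. By $L^2$ martingale convergence and the Cauchy–Schwarz inequality,
$$\operatorname{Var}\Big(\sum_if_i\Big)=\sum_t\mathbb E\Big(\sum_{i\in S_t}\xi_{ti}\Big)^2\le s\sum_{t,i}\mathbb E\xi_{ti}^2=s\sum_i\operatorname{Var}(f_i).\qquad∎$$

### EC.4.5 Proof of Lemma EC.5

We have $|x_l-x_{l-1}|\le\beta/N_l$. Summing this geometric series gives convergence and the first bound.

Either $x_l=\bar W_l$, or $x_l$ is a full step from $x_{l-1}$ toward $\bar W_l$ that does not pass it. In both cases
$$|x_l-u|\le\max\{|\bar W_l-u|,\ |x_{l-1}-u|-\beta/N_l\}.$$
Let $J\ge0$ be the least index with $N_J\ge\beta^2$. Iterating gives
$$(x_J-u)^2\le(\bar W_J-u)^2+\sum_{l<J}\big(|\bar W_l-u|-\beta/N_{l+1}\big)_+^2 .$$
Use $(y-b)_+^2\le y^6/b^4$ for $y\ge0$ and $b>0$, together with the moment bound $\mathbb E(\bar W_l-u)^6\le C/N_l^3$. Then
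$$\mathbb E(x_J-u)^2\le\frac C{N_J}+C\sum_{l<J}\frac{N_l}{\beta^4}\le\frac C{\beta^2}.$$
Since $|x_\infty-x_J|\le1/\beta$, the second bound follows.

For the bias we use the mean central limit theorem (Goldstein 2010). For $N$ i.i.d. variables with variance $\nu$ and third absolute central moment $\mu_3$, it states that the standardized sum is within Wasserstein-1 distance $\mu_3/(\nu^{3/2}\sqrt N)$ of the standard normal law.

We can therefore couple the independent block means with independent normal variables $\bar W_l'$ of mean $u$ so that $\mathbb E|\bar W_l-\bar W_l'|\le C/N_l$. Let $x_l'$ be the recursion (2) driven by $\bar W_l'$. The median is 1-Lipschitz in the maximum norm, so
$$\mathbb E|x_\infty-x_\infty'|\le\sum_l\mathbb E|\bar W_l-\bar W_l'|\le C/N_0 .$$
Finally, $x_\infty'-u$ is an integrable odd function of the symmetric sequence $(\bar W_l'-u)_l$. Its mean is zero, which proves the third bound. ∎
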